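# A short convergence proof for frequency-driven economic dispatch in continuous time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In this paper, we give a short proof of the convergence theorem for the continuous time dispatch algorithm of Mudumbai, Dasgupta and Cho. The assumptions are theirs: strongly convex costs with locally bounded curvature and positive slope at zero, and marginal losses uniformly below one. The squared marginal costs all obey the same linear equation, so under a constant positive load the whole network reduces to one scalar equation with a decreasing right side. Existence, uniqueness, exponential power balance and stability then take a few lines each. The proof also shows that, contrary to a claim in the original analysis, balanced states with unequal positive marginal costs are Lyapunov stable. We prove that they are unstable under load fluctuations, and that unequal positive marginal costs equalize exactly when the absolute power imbalance has infinite integral.**

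## I. Introduction

We revisit the algorithm of [1], in which a generator moves its set-point using only its own cost function and the power imbalance revealed by the grid frequency. We show that its marginal costs can be written explicitly in terms of the imbalance, and we derive its convergence properties from that formula.

### A. Motivation

The main result of [1] is that the algorithm restores power balance exponentially fast while drawing the marginal costs together, even in a lossy network. It is stated in four parts, Theorems 4.1–4.4. (We follow the numbering of the authors' manuscript.) The proofs use a continuation argument in $N$ dimensions, a contradiction argument for the rate under a power deficit, a separate estimate under a surplus, and a Lyapunov function involving all pairs of generators.

Most of this can be avoided. Under a constant load the state moves along a curve that is known in advance, and only its position on that curve has to be determined.

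### B. Frequency Control and Marginal Costs

The closest earlier work is [1] itself, with its conference version [2]. We know of no other proof for this algorithm. The later algorithm of [3] is different, since it exchanges marginal costs between neighbors.

The two branches of our equation (III.4) appear in [1] as (IV.15) and (IV.16), where they are used for existence and positivity but are not integrated. The sign computation for the imbalance, the comparison of two marginal costs, and the ordering argument for uniqueness of the equalized state also come from [1]. Each is reproved below.

Describing an allocation by one scalar through inverse marginal costs is the classical idea of lambda iteration, and it underlies the controller of Dörfler and Grammatico [4]. Zhang and Modiano [5] express marginal costs through the integrated frequency deviation for a different, pure integral controller. Deducing stability from a bound on the distance traveled is the idea of the arc-length tests of Bhat and Bernstein [6].

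### C. Contributions

For the continuous time algorithm, under Assumptions 2.1–2.3 and with positive initial marginal costs, we obtain the following.

(A) For a constant positive load, one scalar reduction proves Theorems 4.1, 4.2, 4.3 and 4.4(b) of [1], with losses and with no added hypothesis.

(B) The remaining claim, Theorem 4.4(a) of [1], is that balanced states with unequal marginal costs are unstable. In the sense of Lyapunov this is false, and we give a counterexample. For positive marginal costs we prove it with "unstable" taken to mean unstable under small load fluctuations.

(C) We give an exact condition for equalization under a varying load. Without losses it implies that the excess cost of the scheduled generation tends to zero. This makes precise the eventual optimality that [1] argues informally.

Sections II and III describe the model and the algorithm. Section IV contains the entire proof of (A) and the counterexample. Section V treats fluctuating loads, and Section VI concludes.

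## II. Problem description

There are $N$ generators with set-points $\mathbf R=[R_1,\dots,R_N]^T\in\mathbb R^N$ and costs $J_i:\mathbb R\to\mathbb R$. As in the analysis of [1], the set-points are unconstrained. Let $L(\mathbf R)$ be the power loss and $\mathbf 1$ the all-ones vector. The net scheduled power and the power imbalance are

$$G(\mathbf R)\doteq \mathbf 1^T\mathbf R-L(\mathbf R),\qquad \Delta P(t)\doteq P_{load}(t)-G(\mathbf R(t)). \tag{II.1}$$

Under a constant load, we call $\mathbf R$ *balanced* if $G(\mathbf R)=P_{load}$.

**Problem Statement:** Determine when the algorithm of Section III sends $\Delta P$ and the differences between the marginal costs $x_i\doteq J_i'(R_i)$ to zero.

We use the assumptions of [1], omitting piecewise continuity of $J_i''$, which we do not need.

*Assumption 2.1:* The costs are twice differentiable, with $\eta_1\le J_i''(r)\le f(r)$ for all $r$ and $i$. Here $\eta_1>0$, and $f$ is finite and nondecreasing.

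*Assumption 2.2:* For some $\eta_2>0$, every generator has $J_i'(0)>\eta_2$.

*Assumption 2.3:* The loss $L\ge0$ is differentiable, and $\partial L/\partial R_i\le\gamma_0<1$ for all $i$.

Thus $J_i'$ is an increasing bijection of $\mathbb R$. Its inverse $h_i$ is differentiable, and $h_i(x)<0$ for $x\le\eta_2$. Also $\partial G/\partial R_i\ge\kappa\doteq1-\gamma_0>0$, so the mean value theorem gives

$$G(\mathbf Q)-G(\mathbf R)\ge\kappa\,\|\mathbf Q-\mathbf R\|_1\quad\text{whenever }\mathbf Q\ge\mathbf R\text{ componentwise.} \tag{II.2}$$

Beyond calculus, Section IV uses only Peano's theorem [7, Ch. II]: if $g:\mathbb R\to\mathbb R$ is continuous, then $\dot s=g(s)$ has a solution from each initial value, and this solution extends to all $t\ge0$ unless it becomes unbounded in finite time.

## III. The dispatch algorithm in terms of marginal costs

With gains $\alpha_1,\alpha_2>0$, the algorithm of [1] is

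$$\dot R_i=\begin{cases}\dfrac{\alpha_1\Delta P}{J_i'(R_i)J_i''(R_i)},&\Delta P\ge0,\\[3mm] \dfrac{\alpha_2\Delta P\,J_i'(R_i)}{J_i''(R_i)},&\Delta P<0.\end{cases} \tag{III.3}$$

Loads are assumed piecewise continuous. A solution is a continuous function that satisfies (III.3) except at the jumps of the load.

Write $\Delta P^\pm\doteq\max(\pm\Delta P,0)$. For $x_i>0$, multiplying by $J_i''(R_i)$ shows that (III.3) is equivalent to

$$\dot x_i=\frac{\alpha_1\Delta P^+}{x_i}-\alpha_2\Delta P^-x_i. \tag{III.4}$$

This equation is *the same for every generator*, and it is *linear in $x_i^2$*.

## IV. Properties of the algorithm under a constant load

We begin by integrating (III.4). This step is valid for any load.

*Lemma 4.1:* Every solution with $a_i\doteq x_i(0)>0$ for all $i$ satisfies

$$x_i(t)=A(t)\sqrt{a_i^2+B(t)}>0, \tag{IV.5}$$

where

$$A(t)\doteq\exp\Big(-\alpha_2\int_0^t\Delta P^-\Big),\qquad B(t)\doteq2\alpha_1\int_0^t\frac{\Delta P^+}{A^2}.$$

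*Proof:* While $x_i>0$, (III.4) gives $\frac{d}{dt}(x_i^2/A^2)=\dot B$, and (IV.5) follows. In particular $x_i\ge a_iA$ during that time, so by continuity $x_i$ has no first zero. ■

We now prove the main theorem. Parts (a)–(d) contain, in order, Theorems 4.1, 4.2, 4.3 and 4.4(b) of [1].

*Theorem 4.1:* Let Assumptions 2.1–2.3 hold, and let $P_{load}$ be a positive constant. Suppose that all $a_i>0$, as is the case when all $R_i(0)>0$.

(a) Equation (III.3) has a unique solution on $[0,\infty)$, and its marginal costs stay positive.

(b) For some $\mu>0$, which may depend on $\mathbf R(0)$, we have $|\Delta P(t)|\le|\Delta P(0)|e^{-\mu t}$ for all $t\ge0$.

(c) If $\Delta P(t)\ne0$ and $x_i(t)>x_j(t)$, then $\dot x_i(t)-\dot x_j(t)<0$.

(d) At most one balanced state has equal marginal costs, and such a state is Lyapunov stable. In fact, so is every balanced state with positive marginal costs.

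*Proof:* Define a continuous curve $\boldsymbol\rho(s)$, strictly increasing in every coordinate and with $\boldsymbol\rho(0)=\mathbf R(0)$, by

$$\rho_i(s)\doteq h_i(\xi_i(s)),\qquad \xi_i(s)\doteq\begin{cases}\sqrt{a_i^2+2\alpha_1s},&s\ge0,\\ a_ie^{\alpha_2s},&s\le0.\end{cases}$$

Consider the scalar problem

$$\dot s=g(s)\doteq P_{load}-G(\boldsymbol\rho(s)),\qquad s(0)=0. \tag{IV.6}$$

By (II.2), the continuous function $g$ is strictly decreasing and tends to $-\infty$ as $s\to\infty$. For very negative $s$, all $\xi_i\le\eta_2$, so all $\rho_i<0$ and $g>0$. Hence $g$ has a unique zero $s^*$.

Since $g$ decreases, the distance between two solutions of $\dot s=g(s)$ cannot increase, and one solution is the constant $s^*$. By Peano's theorem, (IV.6) therefore has exactly one solution on $[0,\infty)$. It moves toward $s^*$ without passing it, so it stays in the compact interval $I$ with endpoints $0$ and $s^*$.

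(a) Take any solution of (III.3). Its marginal costs are positive by Lemma 4.1, so each $\dot R_i$ has the sign of $\Delta P$, and

$$\frac{d}{dt}(\Delta P)^2=-2\Delta P\sum_i\frac{\partial G}{\partial R_i}\dot R_i\le0.$$

Thus $\Delta P$ never changes sign, so $A\equiv1$ or $B\equiv0$. In either case (IV.5) reads $x_i=\xi_i(s)$ with $s=\int_0^t\Delta P$. Hence

$$\mathbf R(t)=\boldsymbol\rho(s(t)),\quad\text{where $s$ solves (IV.6).} \tag{IV.7}$$

This proves uniqueness. Conversely, (IV.7) defines a solution. Indeed, on $I$ we have $g\ge0$ and $\xi_i'=\alpha_1/\xi_i$ if $s^*>0$, while $g\le0$ and $\xi_i'=\alpha_2\xi_i$ if $s^*<0$. The chain rule then gives (III.4). If $s^*=0$, the state is constant and balanced.

(b) We may assume $s^*\ne0$. On $I$,

$$\rho_i'=\frac{\xi_i'}{J_i''(\rho_i)}\ge\frac{\min_I\xi_i'}{f(\max_I\rho_i)}>0.$$

So $g'\le-\mu$ on $I$, where $\mu\doteq\kappa\inf_I\sum_i\rho_i'>0$. Since $\Delta P=g(s)=\dot s$,

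$$\frac{d}{dt}(\Delta P)^2=2g'(s)(\Delta P)^2\le-2\mu(\Delta P)^2,$$

which gives the bound.

(c) When $\Delta P\neq0$, the right side of (III.4) is a strictly decreasing function of $x_i>0$, and this function does not depend on $i$.

(d) Two states that each have equal marginal costs are ordered componentwise, so by (II.2) at most one such state is balanced. A balanced state has $\mathbf 1^T\mathbf R\ge P_{load}>0$, and hence some $R_i>0$. If its marginal costs are equal, they are therefore positive.

Now let $\mathbf R^*$ be any balanced state with positive marginal costs. Part (a) applies to all $\mathbf R(0)$ near $\mathbf R^*$. The points $\mathbf R(0)$ and $\mathbf R(t)$ lie on an increasing curve, and $\Delta P(t)$ lies between $0$ and $\Delta P(0)$. So (II.2) gives, for all $t\ge0$,

$$\kappa\,\|\mathbf R(t)-\mathbf R(0)\|_1\le|\Delta P(0)|=|G(\mathbf R(0))-G(\mathbf R^*)|. \tag{IV.8}$$

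The right side tends to zero as $\mathbf R(0)\to\mathbf R^*$, which proves stability. ■

**Remark.** In the manuscript of [1], the statement of Theorem 4.4(a) omits its conclusion. Its proof and the introduction assert that balanced states with unequal marginal costs are unstable. Part (d) shows that this fails in the sense of Lyapunov.

For example, take $N=2$, $J_i(r)=r+r^2/2$, $L\equiv0$ and $P_{load}=4$. The balanced state $\mathbf R^*=[1,3]^T$ has marginal costs $2$ and $4$. Yet for all nearby initial states, (IV.8) gives

$$\|\mathbf R(t)-\mathbf R^*\|_1\le2\|\mathbf R(0)-\mathbf R^*\|_1.$$

The argument in [1] considers a perturbation that narrows a gap between marginal costs. By (c) the gap never reopens, which rules out only *asymptotic* stability.

## V. Performance under a fluctuating load

The instability claim is used in [1] to argue that load fluctuations eventually equalize the marginal costs. That conclusion can be drawn directly from Lemma 4.1. Write

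$$J(\mathbf R)\doteq\sum_iJ_i(R_i),\qquad J^*(S)\doteq\inf\{J(\mathbf Q):\mathbf 1^T\mathbf Q=S\}.$$

*Theorem 5.1:* Under Assumptions 2.1–2.3, let the load be piecewise continuous, and let $\mathbf R$ be a solution on $[0,\infty)$ with all $a_i>0$.

(a) Each gap $|x_i-x_j|$ is nonincreasing. If $a_i\ne a_j$, it tends to zero if and only if

$$\int_0^\infty|\Delta P(t)|\,dt=\infty. \tag{V.9}$$

(b) Condition (V.9) holds if, for some $\tau>0$, the moving average $\frac1\tau\int_t^{t+\tau}P_{load}$ has no finite limit as $t\to\infty$.

(c) If $L\equiv0$ and (V.9) holds, then $J(\mathbf R(t))-J^*(\mathbf 1^T\mathbf R(t))\to0$.

*Proof:* (a) By (IV.5),

$$|x_i-x_j|=\frac{A\,|a_i^2-a_j^2|}{\sqrt{a_i^2+B}+\sqrt{a_j^2+B}}.$$

Here $A$ is nonincreasing and $B$ is nondecreasing. So the gap is nonincreasing, and for $a_i\neq a_j$ it tends to zero exactly when $A\to0$ or $B\to\infty$. Now $A\to0$ if and only if $\int_0^\infty\Delta P^-=\infty$. If that integral is finite, then $A$ stays between two positive constants, and $B\to\infty$ if and only if $\int_0^\infty\Delta P^+=\infty$.

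(b) Suppose (V.9) fails. Then $A$ and $B$ have finite limits, and hence so do $\mathbf R$ and $G(\mathbf R)$. Also $\int_t^{t+\tau}\Delta P\to0$. Therefore every moving average of $P_{load}=G(\mathbf R)+\Delta P$ has a finite limit.

(c) Let $\mathbf 1^T\mathbf d=0$. By Assumption 2.1,

$$J(\mathbf R+\mathbf d)-J(\mathbf R)\ge\sum_i\Big((x_i-x_1)d_i+\frac{\eta_1}{2}d_i^2\Big)\ge-\frac1{2\eta_1}\sum_i(x_i-x_1)^2.$$

Thus $0\le J(\mathbf R)-J^*(\mathbf 1^T\mathbf R)\le\frac1{2\eta_1}\sum_i(x_i-x_1)^2$, which tends to zero by (a). ■

Part (c) compares costs at the total currently scheduled, since a load that keeps changing need not be matched exactly.

For a positive piecewise constant load, Theorem 4.1(a), applied interval by interval, supplies the solution. Suppose in particular that the load is redrawn every $\tau$ time units, independently, from a fixed nondegenerate distribution on $(0,\infty)$. The drawn values almost surely do not converge, so the marginal costs almost surely equalize.

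Finally, we recover the dichotomy intended in Theorem 4.4 of [1]. Let $\mathbf R^*$ be balanced for a constant load $P>0$. Call it *stable under load fluctuations* if for each $\epsilon>0$ there is a $\delta>0$ such that every solution with $\|\mathbf R(0)-\mathbf R^*\|_1<\delta$ and $\sup_t|P_{load}(t)-P|<\delta$ stays within $\epsilon$ of $\mathbf R^*$. This is the classical notion of total stability [8], with the disturbance confined to the load.

*Theorem 5.2:* Under Assumptions 2.1–2.3, let $\mathbf R^*$ be balanced for a load $P>0$ and have positive marginal costs. Then $\mathbf R^*$ is stable under load fluctuations if and only if its marginal costs are equal.

*Proof:* Suppose they are unequal. Start at $\mathbf R^*$, and let the load alternate between $P$ and $P+\delta/2$ on unit intervals. By Theorem 5.1 with $\tau=1$, all gaps tend to zero. So the solution eventually leaves a neighborhood of $\mathbf R^*$ that does not depend on $\delta$.

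Suppose instead that they all equal $\lambda$, and fix $0<\theta<\lambda$. Let $\mathbf R^\pm$ be the states whose marginal costs all equal $\lambda\pm\theta$. By (II.2), $G(\mathbf R^-)<P<G(\mathbf R^+)$. For small $\delta$, the load stays strictly between these two values and all $|a_i-\lambda|<\theta/2$. By Theorem 5.1(a), whose monotonicity argument holds on any interval of existence, all gaps stay below $\theta$.

If $x_i>\lambda+2\theta$, then $\mathbf R\ge\mathbf R^+$, so $\Delta P<0$ and $\dot x_i<0$. Likewise $x_i<\lambda-2\theta$ forces $\dot x_i>0$. Hence $|x_i(t)-\lambda|\le2\theta$ for all $i$ and $t$. Since $\theta$ can be arbitrarily small and each $h_i$ is continuous, stability follows. ■

## VI. Conclusion

Integrating the common equation for the marginal costs reduces the continuous time algorithm of [1], under a constant positive load, to a single scalar equation. This gives a short proof of its convergence theorem under the original assumptions. The same formula corrects the instability claim and identifies when fluctuations equalize the marginal costs.

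Like the theorems of [1], our results do not cover generation limits, generator dynamics or the discrete time iteration. They also require every generator to observe the same imbalance. It would be useful to know how much of the reduction survives when the frequency measurements differ.
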